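\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Price of Phase in Two-Stage Sparse Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse signal can be reconstructed from intensities in two stages: first recover $m$ linear measurements of it, then apply a compressed sensing decoder. We determine how many intensities the first stage needs if it is to work for every $k$-sparse signal in dimension $M$, and on some neighborhood of each. Take any stable linear scheme in which $k\geq2$ is at most a small constant times both $m$ and $M$. The answer is exactly $m+k-1$ in the real case, and is $2(m+k)-3$ up to an additive $2\log_2(m+k)$ in the complex case. When $m$ has the optimal order $k\log(M/k)$, bounding the noise amplification by a sufficiently large $\kappa$ requires $\beta(m-1)+\Theta(k+m/\log\kappa)$ intensities, where $\beta=1$ or $2$ respectively. Two convex programs attain the upper bounds. In particular, for real signals with $k=o(M)$, stable and efficient recovery of all sparse signals needs only $1+\varepsilon$ times as many measurements without signs as with them, at the cost of a constant factor in the error depending on $\varepsilon$ and on the linear scheme's stability.
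\end{abstract}

\section{Introduction}

Many detectors record the energy of a wave and nothing about its phase. Let $\F$ be $\R$ or $\C$, and let $\beta=1$ or $2$ accordingly. A signal $x\in\F^M$ is then observed through
\begin{equation}\label{eq:data}
z=|\Phi x|^2+\nu,
\end{equation}
where $\Phi\in\F^{N\times M}$, the modulus is taken entrywise, and $\nu\in\R^N$ is noise. Errors are measured by $\dist(x,y)=\min\{\|x-\omega y\|:\omega\in\F,\ |\omega|=1\}$. We are interested in signals from the set $\Sigma_k$ of vectors with at most $k$ nonzero entries.

For Gaussian $\Phi$, the natural convex relaxation needs about $k^2$ measurements~\cite{LV}. Bandeira and Mixon~\cite{BM} showed that $\mathcal O(k\log M)$ designed measurements suffice. They use polarization~\cite{ABFM} to recover linear measurements of $x$, and pass these to an ordinary sparse decoder. Iwen, Viswanathan and Wang~\cite{IVW} reached $\mathcal O(k\log(M/k))$, with an error linear in the noise. They take $\Phi=\Psi A$, where $A$ is an $m\times M$ compressed sensing matrix, and recover $Ax$ by PhaseLift. Bahmani and Romberg~\cite{BR} gave a related two-stage method. The order of $N$ is therefore settled, and what remains is the cost of the missing phases themselves.

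\begin{problem}[The price of phase]
Given a scheme that recovers $k$-sparse vectors from $m$ linear measurements, how many intensities are needed to supply it with its input, and with how much noise amplification?
\end{problem}

The methods above all pay a constant factor. Polarization on a $d$-regular graph spends $1+3d/2$ intensities per linear measurement, and PhaseLift spends an unspecified constant. Substituting a better general-purpose phase retrieval method has limited effect, since determining every vector in $\F^m$ takes $2m-1$ intensities in the real case~\cite{BCE} and $4m-\mathcal O(\log m)$ in the complex case~\cite{HMW}.

There are signs that the true price is lower. For real signals, $2k$ generic measurements give uniqueness with or without signs~\cite{AT,WX}, and a similar equality holds for random sources~\cite{RT}. These results concern identifiability only. PhaseCode~\cite{PLR} is efficient with about $4k$ noiseless intensities, but it recovers most of the entries of a given signal with high probability, not all signals at once. Closest to our construction is the work of Ma, Xu and Maleki~\cite{MXM}; see also~\cite{MLKZ}. For a random, unstructured real signal, they show that a sensing matrix with a spiky spectrum lets a suitably initialized message passing algorithm approach one measurement per unknown.

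The main contribution of this paper is a worst-case answer, with matching bounds, when $k$ is at most a small fraction of $m$ and $M$ (Theorem~\ref{thm:main}). The threshold for the first stage is $\beta(m+k-2)+1$, exactly over $\R$ and up to a logarithmic term over $\C$, and it is attained efficiently. For $k=o(M)$ this gives stable recovery of all sparse signals from $(\beta+\varepsilon)m$ intensities, about half of what any general-purpose first stage needs. The noise amplification is $\exp(\mathcal O(1/\varepsilon))$. When $m$ has order $k\log(M/k)$, no first stage has a better dependence on $\varepsilon$, apart from the constant in the exponent. That lower bound comes from showing that erasure robustness, which~\cite{BM} uses as a sufficient condition, is necessary.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants, and $C_L$ denotes a constant depending only on $L$.

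\section{The Self-Referencing Procedure (SRP)}\label{sec:srp}

We begin by saying what a first stage must do.

\begin{definition}[Phase step]\label{def:step}
Let $\Sigma\subseteq\F^m$ be a union of nonzero subspaces. A \emph{phase step for $\Sigma$ with gain $\kappa$} consists of a matrix $\Psi\in\F^{N\times m}$ with $\|\Psi\|\leq1$ and a map $\mathcal R\colon\R^N\to\F^m$ such that
\begin{equation}\label{eq:step}
\dist\big(\mathcal R(|\Psi w|^2+\nu),w\big)\leq\kappa\,\frac{\|\nu\|_1}{\|w\|}
\end{equation}
for all $\nu\in\R^N$ and all $w$ in some open set containing $\Sigma\setminus\{0\}$.
\end{definition}

The open set may be arbitrarily thin. Its role is to separate the two stages: the first must actually determine the linear measurements, and cannot deduce some of them from the assumption that $w$ lies exactly in $\Sigma$. The first stage of~\cite{IVW} satisfies \eqref{eq:step} on all of $\F^m\setminus\{0\}$.

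Our phase step imitates holography, where a weak wave is read against a strong known reference. No external reference is available here, so we use a small part of the signal. Let $P$ be the orthogonal projection onto a low-dimensional subspace $E\subset\F^m$, and attenuate everything else:
\begin{equation}\label{eq:design}
\Psi=GD,\qquad D=P+\delta^4(I-P),\qquad\|G\|\leq1,
\end{equation}
with $\delta>0$ small. Unless $Pw$ is tiny, the vector $v=Dw$ lies very close to $E$. The intensities heavily oversample $E$, so PhaseLift on $E$ finds an approximation $p$ of $v$. The same intensities are then used a second time to find the rest of $v$.

\begin{algorithm}[h]
\caption{Self-Referencing Procedure (SRP)\label{alg:srp}}
\KwIn{$G$, $P$, $\delta$ and the intensities $z\in\R^N$}
\KwOut{An estimate $\hat w\in\F^m$}
1. Let $\hat X$ minimize $\|\diag(GXG^*)-z\|_1$ over all $X\succeq0$ with $X=PXP$\\
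2. Choose $p\in E$ so that $pp^*$ is a best approximation of $\hat X$ of rank at most one\\
3. Let $\hat v$ minimize $f(y)=\big\||Gy|^2-z\big\|_1+\|y-p\|^2$ over $y\in\F^m$\\
4. Return $\hat w=D^{-1}\hat v$
\end{algorithm}

The third step is a convex program, because
\[
f(y)=\sum_{i=1}^N\max\big\{2|(Gy)_i|^2-z_i,\ z_i\big\}+\big(\|y-p\|^2-\|Gy\|^2\big)
\]
and $\|G\|\leq1$. It is one proximal step for the loss studied by Duchi and Ruan~\cite{DR}, and is akin to anchored regression~\cite{BR2}. Both programs can be solved to any prescribed precision in polynomial time. As is customary, we analyze their exact minimizers.

\section{Two-Stage Sparse Recovery Algorithm}\label{sec:alg}

The second stage is arbitrary, provided that it is stable.

\begin{definition}[Linear scheme]
A \emph{linear scheme with constant $L\geq1$} consists of $A\in\F^{m\times M}$ and $\Delta\colon\F^m\to\F^M$ such that $\|Ax\|\leq\|x\|$ and $\|\Delta(Ax+e)-x\|\leq L\|e\|$ for all $x\in\Sigma_k$ and $e\in\F^m$.
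\end{definition}

Since $\Delta(0)=0$, taking $e=-Ax$ gives
\begin{equation}\label{eq:rip}
L^{-1}\|x\|\leq\|Ax\|\leq\|x\|\qquad(x\in\Sigma_k).
\end{equation}
A rescaled Gaussian matrix with iterative hard thresholding is a linear scheme with $m=\mathcal O(k\log(eM/k))$ and $L=\mathcal O(1)$~\cite{FR}.

Our design applies whenever $\Sigma\subseteq\F^m$ is a union of at most $J$ subspaces of dimension at most $k$. For sparse recovery, $\Sigma=A\Sigma_k$ and $J=\binom Mk$. Below, $c_0\leq\frac14$ is a sufficiently small absolute constant, and $C_1$ is a sufficiently large one, chosen after $c_0$.

\medskip
\noindent\textbf{Measurement Design}
\begin{itemize}
\item Assume $1\leq k\leq c_0m$. Choose an integer $1\leq s\leq m$, and set
\[
N=\beta(m+k-2)+s,\qquad d=k+\lfloor c_0s\rfloor,\qquad\delta=\exp\Big(-C_1\frac{m+\log J}{s}\Big).
\]
\item Draw a uniformly random $d$-dimensional subspace $E\subset\F^m$. Independently, draw $\Gamma\in\F^{N\times m}$ with independent standard Gaussian entries ($\mathbb E|\Gamma_{ij}|^2=1$).
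\item Put $G=\Gamma/\|\Gamma\|$, define $\Psi$ by \eqref{eq:design}, and measure with $\Phi=\Psi A$.
\end{itemize}

\noindent\textbf{Recovery Procedure}
\begin{itemize}
\item Run SRP on the intensities \eqref{eq:data} to obtain $\hat w$.
\item Return $\hat x=\Delta(\hat w)$.
\end{itemize}

Note that $m\leq N\leq5m$, and that $\Psi$ and SRP depend on the linear scheme only through its dimensions.

\section{Stability Guarantees and Lower Bounds}

Both directions of the analysis concern one real-bilinear map. For a matrix $H$ with $N$ rows, define $B_H(a,q)\in\R^N$ by $B_H(a,q)_i=\re\big(\overline{(Ha)_i}\,(Hq)_i\big)$. Then
\begin{equation}\label{eq:pol}
|Hy|^2-|Hy'|^2=B_H(y+y',y-y'),\qquad\|B_H(a,q)\|_1\leq\|Ha\|\,\|Hq\|.
\end{equation}
Given a $j$-dimensional subspace $Y\subseteq\F^m$ and a unit vector $a\in Y$, we call $\{q\in Y:\im\langle a,q\rangle=0\}$ the \emph{slice} of $Y$ at $a$. It has real dimension $\beta(j-1)+1$, and it contains a unimodular multiple of every vector of $Y$.

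\subsection{Guarantees for SRP}

We isolate three properties of the design. Here $C_2\geq1$ is an absolute constant, fixed in the proof of Lemma~\ref{lem:random}.
\begin{enumerate}
\item[(P1)] $\|Pw\|>\delta\|w\|$ for every nonzero $w\in\Sigma$.
\item[(P2)] For every $z\in\R^N$ and every nonzero $u\in E$, the vector $p$ computed by SRP satisfies $\dist(p,u)\leq C_2\big\|z-|Gu|^2\big\|_1/\|u\|$.
\item[(P3)] $\|B_G(a,q)\|_1\geq\delta^2\|a\|\,\|q\|$ whenever $\|(I-P)a\|\leq\delta\|a\|$ and $\im\langle a,q\rangle=0$.
\end{enumerate}
Property (P3) plays the part that projective uniformity plays in~\cite{BM}. It needs only about $\beta(m+d)$ rows because $a$ is confined to a neighborhood of $E$.

\begin{lemma}[Deterministic guarantee]\label{lem:det}
Suppose that (P2) and (P3) hold and that $\delta\leq1/(240C_2)$. Then SRP satisfies \eqref{eq:step} with $\kappa=\delta^{-8}$ for all $\nu$ and all $w$ in the open cone $\{\|Pw\|>\delta\|w\|\}$.
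\end{lemma}

\begin{proof}
Let $v=Dw$. We have $\|v\|\geq\|Pw\|>\delta\|w\|$ and $\|D^{-1}\|\leq\delta^{-4}$, so it suffices to prove $\dist(\hat v,v)\leq\delta^{-3}\|\nu\|_1/\|v\|$. By homogeneity we may assume $\|v\|=1$. Write $\eta=\|\nu\|_1$ and $\rho=\dist(\hat v,v)$.

We have $\|(I-P)v\|\leq\delta^4\|w\|\leq\delta^3$. Hence $u=Pv$ has norm at least $\frac12$, and $\|z-|Gu|^2\|_1\leq\eta+2\delta^3$ by \eqref{eq:pol}. Property (P2) gives
\[
r:=\dist(p,v)\leq2C_2(\eta+2\delta^3)+\delta^3\leq5C_2(\eta+\delta^3).
\]
Evaluating $f$ at the unimodular multiple of $v$ nearest to $p$ shows that $f(\hat v)\leq\eta+r^2$. Thus $\|\hat v-p\|\leq r+\sqrt\eta$, and both $\|\hat v-p\|$ and $\rho$ are at most $\mu:=2r+\sqrt\eta$.

Suppose first that $\mu>\delta^2/6$. Then $10C_2\delta^3\leq\delta^2/24\leq\mu/4$, and $\sqrt\eta\leq\mu/4+\eta/\mu\leq\mu/4+6\eta/\delta^2$. Therefore $\mu\leq10C_2\eta+\mu/2+6\eta/\delta^2$, and so
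\[
\rho\leq\mu\leq32C_2\,\delta^{-2}\eta\leq\delta^{-3}\eta.
\]

Suppose now that $\mu\leq\delta^2/6$. Multiply $v$ by a unimodular scalar so that $\langle\hat v,v\rangle\geq0$; this does not change the data. Put $a=\hat v+v$ and $q=\hat v-v$. Then $\|a\|\geq1$, $\|q\|=\rho$ and $\im\langle a,q\rangle=0$. Since $p\in E$,
\[
\|(I-P)a\|\leq\|a-2p\|\leq2\|\hat v-p\|+\rho\leq3\mu\leq\delta\|a\|.
\]
By (P3) and \eqref{eq:pol}, $\big\||G\hat v|^2-|Gv|^2\big\|_1\geq\delta^2\rho$. The inequality $f(\hat v)\leq f(v)$ now yields
\[
\delta^2\rho-\eta+\|\hat v-p\|^2\leq\eta+\big(\|\hat v-p\|+\rho\big)^2.
\]
Hence $\delta^2\rho\leq2\eta+3\mu\rho\leq2\eta+\delta^2\rho/2$, and $\rho\leq4\delta^{-2}\eta\leq\delta^{-3}\eta$.
\end{proof}

To verify (P2) we use the following result.

\begin{theorem}[Cand\`es and Li {\cite[Theorem 1.3]{CL}}]\label{thm:CL}
Let $H\in\F^{N\times d}$ have independent standard Gaussian entries, with $N\geq Cd$. With probability at least $1-Ce^{-cN}$, the following holds for all $u\in\F^d$ and $b\in\R^N$: any minimizer $\hat X$ of $\|\diag(HXH^*)-b\|_1$ over $X\succeq0$ satisfies $\|\hat X-uu^*\|_F\leq C_0\big\|b-|Hu|^2\big\|_1/N$, where $C_0$ is absolute.
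\end{theorem}

\begin{lemma}[The random design]\label{lem:random}
The design of Section~\ref{sec:alg} satisfies (P1), (P2) and (P3) with probability at least $1-e^{-cm}$.
\end{lemma}

\begin{proof}
We first count nets. A maximal $\delta$-separated subset of the unit sphere of $\R^j$ gives disjoint balls of radius $\delta/2$ in the shell with radii $1\pm\delta/2$. It therefore has at most $j\delta(3/2)^{j-1}(2/\delta)^j\leq6^j\delta^{1-j}$ points. Consequently, the unit sphere of a slice of a $j$-dimensional subspace of $\F^m$ has a $\delta$-net of size at most
\begin{equation}\label{eq:net}
36^j\delta^{-\beta(j-1)}.
\end{equation}
We also use the standard bound $\|\Gamma\|\leq4\sqrt N$, which fails with probability at most $e^{-N}$ since $N\geq m$.

\emph{Property (P1).} For a fixed unit vector $w$,
\begin{equation}\label{eq:cap}
\Pr(\|Pw\|\leq t)\leq2^mt^{\beta d}.
\end{equation}
Indeed, by rotation invariance we may fix $P$ and take $w=\xi/\|\xi\|$, with $\xi$ uniform in the unit ball. The event implies that $\|P\xi\|\leq t$ and $\|(I-P)\xi\|\leq1$. This region has $t^{\beta d}$ times the volume of the product of the unit balls of $E$ and $E^\perp$. That product lies in the ball of radius $\sqrt2$, which proves \eqref{eq:cap}.

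Take a net as in \eqref{eq:net} in each subspace of $\Sigma$. Since $\beta(d-k+1)\geq c_0s$, the probability that some net point $w$ has $\|Pw\|\leq2\delta$ is at most
\[
J\,36^k\delta^{-\beta(k-1)}\,2^m(2\delta)^{\beta d}\leq JC^m\delta^{c_0s}\leq e^{-m}.
\]
Every unit vector of $\Sigma$ is within $\delta$ of a unimodular multiple of a net point, so (P1) follows.

\emph{Property (P2).} We have $d\leq2c_0N$, so Theorem~\ref{thm:CL} applies to the restriction of $\Gamma$ to $E$, with $b=\|\Gamma\|^2z$. By the choice of $p$,
\[
\|pp^*-uu^*\|_F\leq2\|\hat X-uu^*\|_F\leq32C_0\big\|z-|Gu|^2\big\|_1.
\]
Rotate $p$ so that $\langle p,u\rangle\geq0$, and put $a=p+u$ and $q=p-u$. Then $pp^*-uu^*=\frac12(aq^*+qa^*)$ and $\langle a,q\rangle$ is real, so
\[
\|pp^*-uu^*\|_F^2=\tfrac12\big(\|a\|^2\|q\|^2+\langle a,q\rangle^2\big)\geq\tfrac12\|u\|^2\dist(p,u)^2.
\]
This gives (P2) with $C_2=\max\{1,32\sqrt2\,C_0\}$.

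\emph{Property (P3).} We reduce to orthogonal pairs of vectors, a device also used in~\cite{AAFG}. Condition on $E$, and define
\[
F(a,q)=\big\|\,|G(a+q)|-|G(a-q)|\,\big\|.
\]
Let $a_0$ range over a $\delta$-net of the unit sphere of a slice of $E$. For each $a_0$, let $q_0$ range over a $\delta$-net of the unit sphere of the slice of $\F^m$ at $a_0$. By \eqref{eq:net}, there are at most $36^{d+m}\delta^{-\beta(d+m-2)}$ pairs.

For each pair, $a_0+q_0$ and $a_0-q_0$ are orthogonal, so their images under $\Gamma$ are independent. One of these two vectors has norm at least $1$. The moduli of the entries of its image are independent, and each has a half-normal or Rayleigh density bounded by $1$. A ball of radius $t\sqrt N$ in $\R^N$ has volume at most $(Ct)^N$. Conditioning on the other image therefore gives
\[
\Pr\Big(\big\|\,|\Gamma(a_0+q_0)|-|\Gamma(a_0-q_0)|\,\big\|\leq88\,\delta\sqrt N\Big)\leq(C\delta)^N.
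\]
Now $N-\beta(d+m-2)=s-\beta\lfloor c_0s\rfloor\geq s/2$. The union bound over all pairs is thus at most $C^m\delta^{s/2}\leq e^{-m}$. Outside this event, and when $\|\Gamma\|\leq4\sqrt N$, every pair has $F(a_0,q_0)\geq22\delta$.

Let $a,q$ be unit vectors as in (P3). A unit vector within $t$ of a nonzero subspace is within $2t$ of its unit sphere. After multiplying $a$ and $q$ by a common unimodular scalar, we can thus find $a_0$ with $\|a-a_0\|\leq3\delta$. The distance from $q$ to the slice at $a_0$ is $|\im\langle a_0,q\rangle|\leq3\delta$, so some $q_0$ has $\|q-q_0\|\leq7\delta$. As $\|G\|=1$, we get $F(a,q)\geq22\delta-20\delta=2\delta$. Finally, $|t_1^2-t_2^2|\geq(t_1-t_2)^2$ for $t_1,t_2\geq0$, so
\[
4\|B_G(a,q)\|_1=\big\|\,|G(a+q)|^2-|G(a-q)|^2\big\|_1\geq F(a,q)^2\geq4\delta^2.
\]

The total failure probability is at most $Ce^{-cm}$. Since $m\geq1/c_0$, the factor $C$ can be absorbed into the exponent when $c_0$ is small.
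\end{proof}

Because $s\leq m$, we have $\delta\leq e^{-C_1}\leq1/(240C_2)$. By (P1), the cone in Lemma~\ref{lem:det} contains $\Sigma\setminus\{0\}$. The two lemmas therefore prove the following.

\begin{theorem}[Guarantee for SRP]\label{thm:upper}
Let $\Sigma\subseteq\F^m$ be a union of at most $J$ nonzero subspaces of dimension at most $k\leq c_0m$, and let $1\leq s\leq m$. With probability at least $1-e^{-cm}$, the matrix $\Psi$ and SRP form a phase step for $\Sigma$ with
\[
N=\beta(m+k-2)+s\qquad\text{and}\qquad\kappa=\exp\Big(8C_1\frac{m+\log J}{s}\Big).
\]
\end{theorem}

\begin{remark}[Signals outside the model]
For any nonzero $w\in\F^m$ at distance $\sigma$ from $\Sigma$, the error is at most $\kappa\|\nu\|_1/\|w\|+(2+4\kappa)\sigma$. To see this, pick $w_0\in\Sigma$ with $\|w_0\|=\|w\|$ and $\|w-w_0\|\leq2\sigma$. By \eqref{eq:pol}, the data are intensities of $w_0$ with additional noise of $\ell_1$ norm at most $4\sigma\|w\|$.
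\end{remark}

\subsection{Lower Bounds for Every Phase Step}

In this subsection, $(\Psi,\mathcal R)$ is an arbitrary phase step for $\Sigma$ with gain $\kappa$. It need not be efficient, and it may depend on $\Sigma$. We call
\[
n=N-\beta(m-1)
\]
its \emph{surplus}. The first part of the next lemma is a local, quantitative form of the injectivity criterion in~\cite{BCMN}. The second says that any $\beta(m-1)$ rows of $\Psi$ can be erased without losing a vector of $\Sigma$.

\begin{lemma}[Erasure robustness is necessary]\label{lem:erase}
Let $w\in\Sigma$ be a unit vector.
\begin{enumerate}
\item[(i)] Every unit $q\in\F^m$ with $\im\langle w,q\rangle=0$ satisfies $\|B_\Psi(w,q)\|_1\geq1/(2\kappa)$.
\item[(ii)] Every set $S$ of at least $n$ rows satisfies $\|(\Psi w)_S\|\geq1/(2\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the data $|\Psi w|^2$, the map $\mathcal R$ returns a unimodular multiple of $w$. The same data are intensities of $w+tq$ with noise of $\ell_1$ norm at most $2t\|B_\Psi(w,q)\|_1+t^2$. For small $t>0$, inequality \eqref{eq:step} applies to $w+tq$. Also $\dist(w,w+tq)=t$, because $\langle w,w+tq\rangle$ is real and positive. Thus
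\[
t\leq\kappa\,\frac{2t\|B_\Psi(w,q)\|_1+t^2}{1-t}.
\]
Dividing by $t$ and letting $t\to0$ proves (i).

For (ii), the equations $B_\Psi(w,q)_i=0$ for $i\notin S$ are at most $\beta(m-1)$ real linear conditions on $q$. They have a unit solution in the slice of $\F^m$ at $w$. For this solution, Cauchy--Schwarz gives $\|B_\Psi(w,q)\|_1\leq\|(\Psi w)_S\|$, and (i) applies.
\end{proof}

Let $\alpha(m,k)$ be the exponent of $2$ in $\binom{m+k-2}{k-1}$. By Kummer's theorem, it is the number of carries when $m-1$ and $k-1$ are added in binary. In particular, $\alpha(m,k)\leq\log_2(m+k)$.

\begin{theorem}[Minimum size of a phase step]\label{thm:threshold}
Suppose that $\Sigma$ contains a $k$-dimensional subspace $Y$. Then $n\geq k$; for $\F=\R$ this says $N\geq m+k-1$. For $\F=\C$,
\[
N\geq2(m+k)-3-2\alpha(m,k).
\]
\end{theorem}

For $k=m$ these reduce to the bounds $2m-1$ and $4m-\mathcal O(\log m)$ of~\cite{BCE,HMW}. The use of topology follows~\cite{HMW}, where non-embedding theorems for projective space are invoked. Those do not apply directly for $k<m$, so we run the underlying integrality argument on a different bundle.

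\begin{proof}
If $n\leq k-1$, take a set $S$ of $\max\{n,0\}$ rows. Some unit $w\in Y$ has $(\Psi w)_S=0$, contradicting Lemma~\ref{lem:erase}(ii).

Now let $\F=\C$. Let $X\cong\C P^{k-1}$ be the space of complex lines in $Y$, and let $\ell$ be its tautological line bundle. Consider the Hermitian bundle $V=\operatorname{Hom}(\ell,\C^m)\cong(\ell^*)^{\oplus m}$. For $g$ in the fiber over the line spanned by a unit vector $w$, put
\[
Tg=\big(B_\Psi(w,g(w)),\ \im\langle w,g(w)\rangle\big)\in\R^{N+1}.
\]
This does not depend on the choice of $w$, and is continuous and real-linear on fibers. By Lemma~\ref{lem:erase}(i), it is injective on each fiber. Replacing $T$ by $T(T^{\mathsf T}T)^{-1/2}$, we may assume that it is a real isometry on each fiber.

Let $r=\lfloor(N+1)/2\rfloor$. We use three standard facts~\cite{ABS,At}.
\begin{itemize}
\item There are $2r+1\geq N+1$ pairwise anticommuting Hermitian matrices $\gamma_i$ of size $2^r$ with $\gamma_i^2=I$.
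\item For a Hermitian bundle $V$, the complexified Clifford bundle of the underlying real bundle is isomorphic to $\operatorname{End}(\Lambda V)$, where $\Lambda V$ is the complex exterior algebra.
\item The complex K-theory ring of $X$ is $\mathbb Z[t]/(t^k)$, where $t=[\ell^*]-1$.
\end{itemize}
The matrix $\sum_{i\leq N+1}(Tg)_i\gamma_i$ squares to $\|g\|^2I$. Hence the trivial bundle $X\times\C^{2^r}$ is a module over the Clifford bundle, that is, over $\operatorname{End}(\Lambda V)$. Every module over a full matrix algebra is a multiple of the standard one. So, if $W$ is the vector bundle of module homomorphisms $\Lambda V\to\C^{2^r}$, evaluation gives an isomorphism $\Lambda V\otimes W\cong X\times\C^{2^r}$.

Since $\Lambda V\cong(\C\oplus\ell^*)^{\otimes m}$, we obtain $(2+t)^m[W]=2^r$ in $\mathbb Z[t]/(t^k)$. Solving this equation over $\mathbb Q$, the coefficient of $t^{k-1}$ in $[W]$ is
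\[
(-1)^{k-1}\binom{m+k-2}{k-1}2^{\,r-m-k+1}.
\]
This must be an integer. Hence $r\geq m+k-1-\alpha(m,k)$, and $N\geq2r-1$ finishes the proof.
\end{proof}

So far we have used only one support. To bound the gain we use many of them, through a standard volume argument.

\begin{lemma}[Few rows nearly annihilate a sparse vector]\label{lem:pack}
Let $2\leq k\leq M/2$ and $b\geq1$. If $H\in\F^{b\times M}$ satisfies $\|Hx\|\leq\|x\|$ on $\Sigma_k$, then some unit $x\in\Sigma_k$ has $\|Hx\|\leq4\big(\frac{M}{2k}\big)^{-k/(6\beta b)}$.
\end{lemma}

\begin{proof}
Let $j=\lfloor k/2\rfloor\geq k/3$. By~\cite[Lemma 10.12]{FR}, there are $Q\geq\big(\frac M{4j}\big)^{j/2}\geq\big(\frac M{2k}\big)^{k/6}$ subsets of $\{1,\dots,M\}$ of size $j$ whose pairwise intersections have size less than $j/2$. We may assume $Q\geq2$, as the claim is trivial otherwise. The normalized indicator vectors of these sets are at mutual distance greater than $1$, and their differences are $k$-sparse. Their images lie in the unit ball of $\F^b$. If $\eta\leq2$ is the least distance between two images, comparing volumes gives $Q(\eta/2)^{\beta b}\leq2^{\beta b}$. Take $x$ to be the normalized difference of a pair attaining $\eta$.
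\end{proof}

\begin{theorem}[Gain versus surplus]\label{thm:gain}
Let $2\leq k\leq M/2$, and let $A$ satisfy \eqref{eq:rip}. Every phase step for $A\Sigma_k$ has $n\geq k$ and
\[
\kappa\geq\frac1{8L}\Big(\frac M{2k}\Big)^{k/(6\beta n)}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:rip}, $A\Sigma_k$ contains a $k$-dimensional subspace, so $n\geq k$. Let $S$ be any set of $n$ rows, and let $x$ be given by Lemma~\ref{lem:pack} for these rows of $\Psi A$. Applying Lemma~\ref{lem:erase}(ii) to $w=Ax/\|Ax\|$ gives
\[
\frac1{2\kappa}\leq\|(\Psi w)_S\|\leq4L\Big(\frac M{2k}\Big)^{-k/(6\beta n)}.\qedhere
\]
\end{proof}

\begin{remark}[Discarding measurements]
Polarization returns only those linear measurements that it finds reliable. Theorem~\ref{thm:gain} survives this freedom. Let $A$ have any number of rows. Let $\mathcal R$ return a data-dependent set $I$ of at least $m$ indices, with an estimate of $w_I$ whose error obeys the bound in \eqref{eq:step}. In the proof of Lemma~\ref{lem:erase}, take $I$ to be the set returned on $|\Psi w|^2$, and use only vectors $q$ supported on $I$. Part (ii), and hence Theorem~\ref{thm:gain}, follows with the same $n=N-\beta(m-1)$. We do not claim this extension for the complex bound in Theorem~\ref{thm:threshold}.
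\end{remark}

\subsection{Main Theorem -- The Price of Phase}

Given a linear scheme, let $N(\kappa)$ be the least number of intensities in a phase step for $A\Sigma_k$ with gain $\kappa$. Let $N(\infty)$ be the least number for which some finite gain is possible.

\begin{theorem}\label{thm:main}
Let $(A,\Delta)$ be a linear scheme with $m$ rows and constant $L$, and suppose that $2\leq k\leq\min\{c_0m,M/4\}$.
\begin{enumerate}
\item[(a)] If $\F=\R$, then $N(\infty)=m+k-1$. If $\F=\C$, then
\[
2(m+k)-3-2\alpha(m,k)\leq N(\infty)\leq2(m+k)-3.
\]
\item[(b)] There is a constant $\kappa_0(L)$ such that, for every $\kappa\geq\kappa_0(L)$,
\[
\max\Big\{k,\ \frac{k\log(M/k)}{48\log\kappa}\Big\}\leq N(\kappa)-\beta(m-1)\leq\beta k+\frac{C_Lm}{\log\kappa}.
\]
\item[(c)] The design of Section~\ref{sec:alg} attains the upper bounds with probability at least $1-e^{-cm}$. If its gain is $\kappa$, then for all nonzero $x\in\Sigma_k$ and all $\nu\in\R^N$,
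\[
\dist(\hat x,x)\leq L^2\kappa\,\frac{\|\nu\|_1}{\|x\|}.
\]
\end{enumerate}
\end{theorem}

The complex bounds in (a) coincide whenever $m-1$ and $k-1$ have no binary digit $1$ in the same position. For fixed $L$, the two sides of (b) have the same order whenever $m=\mathcal O(k\log(M/k))$.

\begin{proof}
Part (a) is Theorem~\ref{thm:threshold} together with Theorem~\ref{thm:upper} for $s=1$.

For (b), Lemma~\ref{lem:pack} with $H=A$ and \eqref{eq:rip} give
\begin{equation}\label{eq:entropy}
k\log\frac M{2k}\leq12\,m\log(4L).
\end{equation}
Since $M\geq4k$, we have $\log J\leq k\log\frac{eM}k\leq4k\log\frac M{2k}\leq48\,m\log(4L)$. Take $s=\lceil8C_1(m+\log J)/\log\kappa\rceil$, which is at most $m$ if $\kappa_0(L)$ is large. Theorem~\ref{thm:upper} gives gain at most $\kappa$ with surplus $\beta(k-1)+s$, which proves the upper bound. The lower bound follows from Theorem~\ref{thm:gain}, because $\log\frac M{2k}\geq\frac12\log\frac Mk$, and $\log(8L\kappa)\leq2\log\kappa$ when $\kappa\geq8L$.

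For (c), \eqref{eq:step} says that $\hat w=A(\omega x)+e$ with $|\omega|=1$ and $\|e\|\leq\kappa\|\nu\|_1/\|Ax\|$. Hence $\|\hat x-\omega x\|\leq L\|e\|$, and \eqref{eq:rip} completes the proof.
\end{proof}

In the real case, the leading constant is optimal even among methods that do not work in two stages.

\begin{corollary}[Signs are asymptotically free]\label{cor:free}
For $0<\varepsilon<1$ and $L\geq1$ there is $\theta>0$ such that the following holds whenever $2\leq k\leq\theta M$. Every linear scheme with $m$ rows and constant $L$ yields a matrix $\Phi$ with $N\leq(\beta+\varepsilon)m$ rows and a decoder such that, with $K=e^{C_L/\varepsilon}$,
\begin{equation}\label{eq:final}
\|\Phi x\|\leq\|x\|,\qquad\dist(\hat x,x)\leq K\frac{\|\nu\|_1}{\|x\|}\qquad(0\neq x\in\Sigma_k,\ \nu\in\R^N).
\end{equation}
The decoder solves two convex programs and calls $\Delta$ once.

Conversely, let $\F=\R$. Any matrix $\Phi$ and decoder satisfying \eqref{eq:final} with some $K\geq1$ yield a linear scheme with the same $N$ rows and constant $21K^2$, which calls that decoder once.
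\end{corollary}

\begin{proof}
If $\theta$ is small, \eqref{eq:entropy} forces $k\leq c_0\varepsilon m$. Taking $s=\lceil\varepsilon m/2\rceil$ then gives $N\leq(\beta+\varepsilon)m$. The error bound follows from Theorem~\ref{thm:upper} as in the proof of Theorem~\ref{thm:main}.

For the converse, let $x_1,x_2\in\Sigma_k$ be nonzero with disjoint supports and $\|x_1\|\geq\|x_2\|$. View $|\Phi x_2|^2$ as noisy intensities of $x_1$. Then \eqref{eq:pol} and \eqref{eq:final} give
\[
\|x_1-x_2\|=\dist(x_1,x_2)\leq2K\|\Phi(x_1-x_2)\|.
\]
By continuity, $\|u\|\leq2K\|\Phi u\|$ for all $u\in\Sigma_{2k}$. Splitting $u$ in two also gives $\|\Phi u\|\leq\sqrt2\|u\|$.

Given $y=\Phi x+e$, run the decoder on $|y|^2$, and let $x'$ keep the $k$ largest entries of its output. Return whichever $u\in\{0,x',-x'\}$ minimizes $\|\Phi u-y\|$. If $\|e\|\geq\|x\|$, then $0$ is within $\|e\|$ of $x$. Otherwise $\big\||y|^2-|\Phi x|^2\big\|_1\leq3\|x\|\|e\|$, so one of $\pm x'$ is within $6K\|e\|$ of $x$. In both cases the returned $u$ has $\|\Phi u-y\|\leq(1+6\sqrt2K)\|e\|$. Therefore $\|u-x\|\leq2K(2+6\sqrt2K)\|e\|\leq21K^2\|e\|$.
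\end{proof}

\section{Conclusion and Future Work}

Bandeira and Mixon showed that recovering the phases first and exploiting sparsity afterwards loses at most a constant factor in the number of measurements. For $k$ at most a small fraction of $m$ and $M$, we have found how far this approach can go. Each real number that the linear decoder needs costs one intensity. Beyond that there is an additive charge, of order $k+m/\log\kappa$ for linear schemes of optimal order. Since Theorem~\ref{thm:upper} only counts subspaces, the same construction serves block-sparse and other structured models.

Several questions remain. Theorem~\ref{thm:gain} determines the order of $\log\kappa$ when $m$ has optimal order and $s$ lies between $k$ and a small multiple of $m$. For $s\ll k$, our upper bound on the gain is much larger than our lower bound. In the complex case there is a gap of $2\alpha(m,k)$ in the threshold, and we have shown the factor $2$ to be necessary only for two-stage methods. Finally, our design is Gaussian and we have not optimized its constants. It would be interesting to know whether a self-generated reference gives similar savings with Fourier masks.

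\end{document}
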